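\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Regret for Multiplayer Multi-Armed Bandits\\ without Collision Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Multiplayer Multi-Armed Bandit (MMAB) problem where $M$ players observe only their own rewards, so that a collision looks like an unlucky draw. With collision sensing, the DPE algorithm of Proutiere and Wang matches the centralized regret $C\log T$. Without sensing, it was not known whether this is possible. We determine the optimal regret constant. If the players know $M$, it is still $C$, and it is attained with a finite expected number of collisions. If they do not, it is strictly larger for every $M\ge2$, and equals
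\[
C+\frac{M(\mu_1+\mu_M)}{2\log\frac1{1-\mu_1}},
\]
where $\mu_1>\mu_2>\dots$ are the mean rewards. Both constants are attained by DPV (Decentralized Parsimonious Verification), an algorithm that needs no horizon, no identifiers, no shared randomness and no bound on the means or their gaps.
\end{abstract}

\section{The Multiplayer MAB problem without sensing}

A set of $M$ players share the arms $[K]=\{1,\dots,K\}$, with $M<K$, and all start in round 1. The potential rewards $X_k(t)$ are independent Bernoulli variables with distinct means $\mu_k\in(0,1)$. For the analysis only, we number the arms so that $\mu_1>\dots>\mu_K$. Let $u_k(t)$ be the number of players selecting arm $k$ in round $t$. Each of them receives $X_k(t)\ind\{u_k(t)=1\}$ and \emph{observes nothing else}. A \emph{collision} is a pair $(t,k)$ with $u_k(t)\ge2$. This is the no-sensing model of \cite{bp19,lm,huang}.

A policy $\pi$ maps a player's past selections, past rewards and private random seed to her next arm. All players run the same policy, with independent seeds. The policy may depend on $K$. We say that $M$ is \emph{known} if the policy may also depend on $M$, and \emph{unknown} otherwise. The regret is
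\[
R^\pi_M(T)=\EE\sum_{t=1}^Tg(t),\qquad g(t)=\sum_{k\le M}\mu_k-\sum_{k\le K}\mu_k\ind\{u_k(t)=1\}\in[0,M].
\]
A policy is \emph{uniformly good} if $R_M^\pi(T)=o(T^\alpha)$ for every $\alpha>0$, every $\mu$ and every $M<K$. Even with a central controller, such a policy satisfies \cite{avw}
\begin{equation}\label{eq:C}
\liminf_{T\to\infty}\frac{R^\pi_M(T)}{\log T}\ge C_M(\mu):=\sum_{k>M}\frac{\mu_M-\mu_k}{\kl(\mu_k,\mu_M)},
\end{equation}
where $\kl$ is the Bernoulli KL divergence. DPE \cite{pw,wang} attains \eqref{eq:C} when players are told about their collisions.

Without sensing, logarithmic regret bounds with larger coefficients are given in \cite{lm,bp19,shi,huang}, and in \cite{pbj} for a model with unknown collision rewards. The closest result to ours is that of Huang, Combes and Trinh \cite{huang}. For known $T$ and unknown $M$, their regret is of order
\begin{equation}\label{eq:huang}
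\Big(\sum_{k>M}\frac1{\mu_M-\mu_k}+K^2M+KM^2\log^2\frac1{\mu_M-\mu_{M+1}}\Big)\log T.
\end{equation}
They leave open whether the lower bound of the sensing model is attainable.

We settle this question. Put $h(x)=-\log(1-x)$, $D_1(\mu)=0$, and
\[
D_M(\mu)=\frac{M(\mu_1+\mu_M)}{2h(\mu_1)}\qquad(M\ge2).
\]
We show that the optimal coefficient of $\log T$ is $C_M(\mu)$ when $M$ is known, and $C_M(\mu)+D_M(\mu)$ when $M$ is unknown. Since $h(x)>x$, we have $D_M(\mu)<M$. Thus the last two terms of \eqref{eq:huang} are replaced by a term smaller than $M$, and this term cannot be reduced.

\section{Decentralized Parsimonious Verification}

In DPV, the players first guess the best arms and their own number, and then verify the guess as cheaply as possible. A player whose test fails forces everybody to guess again. Guessing is expensive, but it stops after a time of finite mean, so only the tests contribute to the leading term of the regret. There are two main tests. A \emph{leader} checks that no good arm has been left out. When $M$ is unknown, a \emph{roll call} checks that all the players who were counted really exist.

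Several ingredients come from earlier work. Letting a single player explore, in place of the worst retained arm, is the principle of \cite{combes,pw}, and her test is that of KL-UCB \cite{gc}. Signalling through collisions follows \cite{bp19}. That a positive reward rules out a collision is used in \cite{lm,shi,huang}, and for adversarial rewards in \cite{gan}. Local checks followed by a global reset are classical in self-stabilization \cite{apvd}. What is new is the roll call, together with the matching lower bound, and a way of combining these tools whose coordination cost does not grow with $T$.

\medskip
Each player holds a \emph{card} $(\sigma,r)$, made of a list $\sigma=(\sigma(1),\dots,\sigma(m))$ of distinct arms and a rank $r\in[m]$. To \emph{sit} is to select $\sigma(r)$. She also has a \emph{flag}. Initially, the card is arbitrary and the flag is up.

Time is divided into epochs. Epoch $n\ge1$ has $L=K^4+K^2+6K+1$ \emph{blocks} of $n$ rounds each. It consists of a communication phase, an initialization phase and an exploration-exploitation phase, in this order. The communication phase decides which players are \emph{active} in the epoch. The tests use the level
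\[
f_n=\big\lceil1+\sqrt{2\log n}\,\big\rceil^2 .
\]
Rounding to a square makes the level change rarely.

\subsection{Initialization phase}

Inactive players sit, and keep their cards and flags. An active player erases her statistics and obtains a new card through four sub-phases. The second and third adapt the virtual musical chairs and the counting routine of \cite{huang}, which build on \cite{rss,bp19}. The fourth uses a veto by jamming, as the search for a good arm in \cite{huang} does.

\medskip\noindent
{\bf Sorting} (1 block). She selects arms uniformly at random. She then orders them as $a_1,\dots,a_K$ by decreasing total reward collected in this block, breaking ties arbitrarily.

\medskip\noindent
{\bf Orthogonalization} ($K$ blocks). These rounds are split into $n$ frames of $K$ slots. In each frame she selects $a_1$ in one slot and $a_2$ in the others. She draws this slot uniformly in each frame until it yields a reward. From then on she \emph{owns} the slot and always uses it. If she owns no slot at the end, she takes slot 1.

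\medskip\noindent
{\bf Rank assignment} ($K^2$ blocks). In block $(v,w)\in[K]^2$, she selects $a_1$ if her slot is $v$ or $w$, and $a_2$ otherwise. A player with slot $v$ declares slot $w$ occupied if $w=v$ or if she gets no reward in block $(v,w)$. Let $m$ be the number of slots she declares occupied, and $r$ the number of these that are at most $v$. Her new card is $((a_1,\dots,a_m),r)$.

\medskip\noindent
{\bf Certification} ($K^4$ blocks). Set $\sigma(j)=\sigma(m)$ for $m<j\le K$; this padded list determines the original one. In block $(a,s,j,k)\in[K]^4$, she selects arm $a$ if $r=s$ or $\sigma(j)\ne k$, and an arm other than $a$ otherwise. She is \emph{certified} if, for every $j\in[K]$, there is an $a$ such that she gets a reward in block $(a,r,j,\sigma(j))$. When $M$ is known, we also require $m=M$. She ends the phase with her flag down if she is certified, and up otherwise. This is the only place where a flag can be lowered.

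\subsection{Exploration-exploitation phase}

This phase has three sub-phases of $K$ blocks each. In block $j$ of the first two, the \emph{position} of a player is the $p\in[m]$ such that $p\equiv r+j\pmod m$.

\medskip\noindent
{\bf Estimation.} A player in position $p$ selects $\sigma(p)$. She is in position $p$ in exactly one of the first $m$ blocks, and $\nu(p)$ denotes her average reward in that block. She raises her flag unless
\begin{equation}\label{eq:order}
1>\nu(1)>\dots>\nu(m)>0 .
\end{equation}
She sets $d=f_n$ if she is active, and $d=f_n-f_{n-1}$ otherwise. A roll call is \emph{due} for her if $M$ is unknown, $m\ge2$ and $d>0$. If one is due and \eqref{eq:order} holds, she computes
\[
x=1+\Big\lceil\frac d{2h(\nu(1))}\Big\rceil,
\]
and raises her flag if $x\ge n$. A player whose flag is up at this point sits for the rest of the epoch.

\medskip\noindent
{\bf Roll call.} A player in position $p$ again selects $\sigma(p)$. If a roll call is due, she makes two changes in the first $m$ blocks:
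\begin{itemize}
\item In position $m$, she \emph{calls}: she selects $\sigma(1)$ in the first $x+1$ rounds of the block.
\item In positions $m$ and $1$, she \emph{listens} during the first $x$ rounds of the block, and raises her flag if she gets a reward in one of them.
\end{itemize}
The ranks thus form a ring, in which neighbours collide on the best listed arm. Each collision is a test for both of its participants, and any set of absent ranks breaks the ring in at least two places. A call lasts one round longer than the listening period, because the values of $x$ computed by two players may differ.

\medskip\noindent
{\bf Exploration.} A player with $r<m$ sits. A player with $r=m$ is a leader. For $k\notin\sigma$, let $N_k$ and $\hat\mu_k$ be the number and the average of her observations of arm $k$ in exploration sub-phases since she was last active. Write $\kl^+(p,q)=\kl(p,q)\ind\{p<q\}$. Arm $k$ is \emph{cleared} if
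\[
N_k\ge1\quad\text{and}\quad N_k\,\kl^+(\hat\mu_k,\nu(m))\ge f_n .
\]
In each round of block $k$, the leader selects $k$ if $k\notin\sigma$ and $k$ is not cleared, and she sits otherwise. She raises her flag if some $k\notin\sigma$ is not cleared at the end of block $k$.

\subsection{Communication phases}

The phase consists of two \emph{sweeps} of $K$ blocks. In a sweep, each \emph{sender} selects arm $k$ throughout block $k$. Every other player sits, and is \emph{alerted} if there is a block in which she gets no reward. If there is a sender, all non-senders are therefore alerted with certainty.

The senders of the first sweep are the players whose flag is up. These senders and the players alerted in this sweep are the active players of the epoch. The active players are the senders of the second sweep. A player alerted in the second sweep raises her flag, but stays inactive. Algorithm~\ref{alg} summarizes DPV.

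\begin{algorithm}[htb]
\DontPrintSemicolon
Start with an arbitrary card and the flag up\;
\For{epoch $n=1,2,\dots$}{
Run the two sweeps\;
\lIf{active}{obtain a new card, and set the flag down iff certified}
\lElse{sit during the initialization phase}
Estimate $\nu$; raise the flag if \eqref{eq:order} fails, or if a roll call is due and $x\ge n$\;
\lIf{the flag is up}{sit until the end of the epoch}
\Else{
Run the roll call; raise the flag if rewarded while listening\;
If $r=m$, explore, and raise the flag if an arm stays uncleared; otherwise sit\;
}
}
\caption{DPV, as run by each player}\label{alg}
\end{algorithm}

\section{Regret Analysis}

The constants in $O(\cdot)$ depend only on $K$, $M$ and $\mu$.

\begin{theorem}\label{th:up}
For every $\mu$ and every $M<K$, the policy $\pi=\mathrm{DPV}$ has the following guarantees.
\begin{itemize}
\item[(i)] If $M$ is known, the expected total number of collisions is finite, and
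\[
R^\pi_M(T)\le C_M(\mu)\log T+O(\sqrt{\log T}).
\]
\item[(ii)] If $M$ is unknown,
\[
R^\pi_M(T)\le\big(C_M(\mu)+D_M(\mu)\big)\log T+O(\sqrt{\log T}).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:low}
If $M$ is unknown, every uniformly good policy $\pi$ satisfies, for every $\mu$ and every $M<K$,
\[
\liminf_{T\to\infty}\frac{R^\pi_M(T)}{\log T}\ge C_M(\mu)+D_M(\mu).
\]
This remains true if the policy is given the horizon $T$.
\end{theorem}

Theorem~\ref{th:up}(i) recovers the bound of \cite{pw}. Indeed, with sensing, the initialization of DPE reveals $M$ to all players at a common time of finite mean, and DPV can be started then. The two theorems show that, asymptotically, sensing helps only for counting the players. This help can be large. If $K=M+1$, $M\ge2$, $\mu_1,\dots,\mu_M\to1/2$ and $\mu_K\to0$, then $(C_M+D_M)/C_M\to M+1$. So for unknown $M$, no universal multiple of \eqref{eq:C} is attainable. We have not optimized the lower-order terms, and we claim no improvement over \eqref{eq:huang} for short horizons.

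\subsection{Preliminaries}

The following lemma collects standard consequences of the Chernoff bound. It is proved in the appendix.

\begin{lemma}\label{lem:conc}
Let $\bar Y_s$ be the average of the first $s$ terms of an i.i.d.\ Bernoulli sequence with mean $q\in(0,1)$.
\begin{itemize}
\item[(a)] For $0<\theta<q$ and $f>0$: $\ \PP[\exists s\ge1:s\,\kl^+(\bar Y_s,\theta)\ge f]\le e^{-f}/\kl(\theta,q)$.
\item[(b)] For $s_0,B>0$: $\ \sum_{s>s_0}\PP\big[\bar Y_s-q>\frac{s-s_0}{Bs}\big]\le2+B^2+B\sqrt{s_0}$.
\end{itemize}
\end{lemma}

From $(1+\sqrt{2\log n})^2\le f_n\le(2+\sqrt{2\log n})^2$, we get
\begin{equation}\label{eq:f}
\sum_nne^{-f_n}<\infty,\qquad e^{f_n}=O(n^3).
\end{equation}
Call a nonnegative sequence \emph{negligible} if it is $O(n^{-p})$ for every $p$. A negligible sequence and its tail sums are $O(e^{-f_n})$.

Let $\Delta=\min_{0\le k\le K}(\mu_k-\mu_{k+1})$, where $\mu_0=1$ and $\mu_{K+1}=0$. Since $f_nn^{-1/4}\to0$, we can fix $n_0\ge1$ such that for all $n\ge n_0$,
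\begin{gather}
n^{-1/4}\le\Delta/4,\qquad f_n\le n\Delta^2/2,\qquad \frac{f_n}{2h(\mu_K)}+3<n,\label{eq:n1}\\
\Big|\frac{f_n}{h(y)}-\frac{f_n}{h(\mu_k)}\Big|\le1\quad\text{if }k\in[K],\ |y-\mu_k|\le n^{-1/4},\label{eq:n2}\\
\frac{f_n}{\kl(\mu_k,y)}\le\frac{f_n}{\kl(\mu_k,\mu_M)}+1\quad\text{if }k>M,\ |y-\mu_M|\le n^{-1/4}.\label{eq:n3}
\end{gather}

\subsection{Proof of Theorem \ref{th:up}}

The cards are \emph{consistent} if they were all issued in the same epoch, carry the same list and distinct ranks, and satisfy $m=M$ in case $M$ is known. Consistency implies $m\ge M$. The cards are \emph{correct} if moreover $\sigma=(1,\dots,M)$. We define three events on the state at the end of epoch $n$:
\begin{itemize}
\item[] $U_n$: some flag is up (so $U_0$ always holds);
\item[] $G_n$: no flag is up, and the cards are correct;
\item[] $W_n$: no flag is up, and the cards are consistent but not correct.
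\end{itemize}
We show that no other state can occur, that $W_n$ is unlikely, and that the system enters the state $G_n$ for good after a time of finite mean.

\begin{lemma}\label{lem:safe}
On $U_{n-1}$, all players are active in epoch $n$. For every $n$, one of $U_n$, $G_n$, $W_n$ holds.
\end{lemma}

\begin{proof}
On $U_{n-1}$ the first sweep has a sender, which gives the first claim. We prove the second by induction on $n$.

If nobody is active in epoch $n$, then $U_{n-1}$ fails. The cards were therefore consistent, and they do not change. If some but not all players are active, the inactive ones are alerted in the second sweep, and $U_n$ holds.

Suppose finally that all are active and that $U_n$ fails, so that all are certified. A player with card $(\sigma,r)$ selects $a$ in block $(a,r,j,\sigma(j))$. If she gets a reward there, nobody else selects $a$. Hence every other card $(\sigma',r')$ has $r'\ne r$ and $\sigma'(j)=\sigma(j)$. This holds for every $j$ and every player, so the cards are consistent.
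\end{proof}

\begin{lemma}\label{lem:init}
There is a negligible sequence $(\varepsilon_n)$ with the following property. Given any past in which all players are active in epoch $n$, the initialization phase ends with correct cards and all flags down with probability at least $1-\varepsilon_n$.
\end{lemma}

\begin{proof}
During sorting, a player's total reward from arm $k$ is binomial with parameters $n$ and $\mu_kK^{-1}(1-1/K)^{M-1}$. These success probabilities are at least $\Delta/(eK)$ apart. By Hoeffding's inequality, all players obtain $a_k=k$ for all $k$, except with probability $2KM\exp(-n\Delta^2/(2e^2K^2))$. Assume that they do.

Two players cannot acquire the same slot, since acquiring a slot requires being alone on arm 1 in it, and an owner always uses her slot. The other players use at most $K-1$ slots of a frame, so a player without a slot acquires one with conditional probability at least $\mu_1/K$ per frame. Thus all players own distinct slots, except with probability $M(1-\mu_1/K)^n$. Assume this too.

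In block $(v,w)$ with $w\ne v$, the owner of $v$ gets no reward if $w$ is owned, and is alone on arm 1 otherwise. So the cards are correct, except with probability $KM(1-\mu_1)^n$. With correct cards, the player of rank $r$ is alone on arm 1 in each block $(1,r,j,\sigma(j))$. So all are certified, except with probability $KM(1-\mu_1)^n$.
\end{proof}

We need two more notions. First, suppose that the cards are consistent at the start of the estimation sub-phase of epoch $n$. This sub-phase then has no collision. We call the epoch \emph{accurate} if $|\nu(p)-\mu_{\sigma(p)}|\le n^{-1/4}$ for all players and all $p\in[m]$. Given the past, this fails with probability at most $\eta_n=2K^2e^{-2\sqrt n}$, which is negligible. Consistency also implies that all players have the same $d\le f_n$. If $n\ge n_0$, the epoch is accurate and a roll call is due, then \eqref{eq:n2} shows that the values $x_i$ computed by the players satisfy
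\begin{equation}\label{eq:x}
z\le x_i\le z+3,\qquad|x_i-x_j|\le1,\qquad\text{where }z=\frac d{2h(\mu_{\sigma(1)})}.
\end{equation}

Second, let $\mathcal F_b$ be the history up to the end of the initialization phase of epoch $b$. Let $I_b\in\mathcal F_b$ be the event that this phase issues consistent cards to all players. On $I_b$, and until somebody is active again, there is at most one leader, and the other players stay in $\sigma$ while she explores. Let $Y^{b,k}_1,Y^{b,k}_2,\dots$ be her exploration samples of an arm $k\notin\sigma$ during this period. If there are finitely many (or none), complete the sequence with independent Bernoulli$(\mu_k)$ variables. Each sample is free of collision and is taken in a round chosen from the past. Hence, given $\mathcal F_b$, the sequence is i.i.d.\ Bernoulli$(\mu_k)$. We write $\bar Y^{b,k}_s$ for its running averages.

\begin{lemma}\label{lem:wrong}
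$\PP[W_n]=O(e^{-f_n})$.
\end{lemma}

\begin{proof}
Let $n\ge n_0$. Let $I_b'\subseteq I_b$ be the event that the cards issued are consistent but not correct, so that $\PP[I_b']\le\varepsilon_b$. Let $A_{b,n}$ be the event that nobody is active in epochs $b+1,\dots,n$, and no flag is up from the end of the initialization of epoch $b$ to the end of epoch $n$. Since only active players lower flags, $W_n\subseteq\bigcup_{b\le n}(I'_b\cap A_{b,n})$. As $\sum_b\varepsilon_b<\infty$, it suffices to prove that
\begin{equation}\label{eq:surv}
\PP[A_{b,n}\mid\mathcal F_b]=O(e^{-f_n})\quad\text{on }I'_b,
\end{equation}
uniformly in $b$ and in the history.

\medskip\noindent
(a) \emph{The case $m=M$.} The ranks fill $[M]$, so there is a leader. Suppose that $A_{b,n}$ holds and that epoch $n$ is accurate. By \eqref{eq:order} and \eqref{eq:n1}, $\sigma(1)<\dots<\sigma(M)$. As the cards are not correct, $\sigma(M)>M$ and some $k\le M$ is missing from $\sigma$. The leader's estimate satisfies $\nu(M)\le\theta:=(\mu_M+\mu_{M+1})/2$. She clears $k$ in epoch $n$, and $\kl^+$ is nondecreasing in its second argument. So $s\,\kl^+(\bar Y_s^{b,k},\theta)\ge f_n$ for some $s\ge1$. By Lemma~\ref{lem:conc}(a),
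\[
\PP[A_{b,n}\mid\mathcal F_b]\le\eta_n+\sum_{k\le M}\frac{e^{-f_n}}{\kl(\theta,\mu_k)}=O(e^{-f_n}).
\]

\noindent
(b) \emph{The case $m>M$.} Here $M$ is unknown and $m\ge2$. The ranks held form a nonempty proper subset of $\mathbb Z/m\mathbb Z$. So there is a held rank $r$ such that $r+1$ is not held, and a held rank $r'$ such that $r'-1$ is not held (possibly $r=r'$).

Consider a roll call that is due and starts with all flags down. When rank $r$ is in position $m$, nobody is in position 1. When rank $r'$ is in position 1, nobody is in position $m$. These are two different blocks, and in each a player listens while alone on $\sigma(1)$.

Put $d_b=f_b$ and $d_l=f_l-f_{l-1}$ for $l>b$. Fix an epoch $l\ge\max(b,n_0)$, and condition on a history up to the start of its estimation sub-phase that is compatible with $A_{b,n}$. If $d_l>0$, the epoch is accurate and the estimation raises no flag, then by \eqref{eq:x} the two listening periods yield no reward with probability at most
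\[
(1-\mu_{\sigma(1)})^{2z}=e^{-d_l}.
\]
So the conditional probability that no flag is raised in this epoch is at most $e^{-d_l}+\eta_l\le e^{-d_l}(1+\eta_le^{f_l})$. This bound is trivial when $d_l=0$. The sum of $d_l$ over $\max(b,n_0)\le l\le n$ is at least $f_n-f_{n_0}$. Successive conditioning gives
\[
\PP[A_{b,n}\mid\mathcal F_b]\le e^{f_{n_0}-f_n}\prod_{l\ge1}(1+\eta_le^{f_l}).
\]
The product converges by \eqref{eq:f}, which proves \eqref{eq:surv}.
\end{proof}

Call epoch $n$ \emph{regular} if $n>n_0$, $G_{n-1}$ holds, nobody is active, the epoch is accurate, and no flag is raised in it. A regular epoch ends in $G_n$. Let $\tau$ be the supremum of the indexes of the epochs that are not regular.

\begin{lemma}\label{lem:tau}
$\EE[\tau^2]<\infty$.
\end{lemma}

\begin{proof}
For $n>n_0$, let
\[
E_n=\big(G_{n-1}\cap\{n\text{ is not regular}\}\big)\cup\big(U_{n-1}\setminus G_n\big).
\]
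We first show that $\PP[E_n]$ is negligible. On $G_{n-1}$, the players sit on distinct arms of $[M]$. So nobody is alerted in either sweep, except with probability $2KM(1-\mu_M)^n$. On $U_{n-1}$, Lemmas~\ref{lem:safe} and~\ref{lem:init} apply. In both cases, outside an event of negligible probability, the estimation starts with correct cards and all flags down, and the epoch is accurate. It remains to check that the three sub-phases then raise no flag, except with negligible probability.

The estimation raises none, by \eqref{eq:n1} and \eqref{eq:x}. In a roll call, all positions are filled. A caller $i$ stays on arm 1 for $x_i+1\ge\max_jx_j$ rounds, and the player in position 1 stays there for the entire block. Every listening round is thus a collision, and no flag is raised.

If the leader raises her flag because of arm $k>M$, she has selected $k$ throughout its block. Hence $k$ is uncleared with $N_k=s\ge n$. If we had $\hat\mu_k\le\mu_k+\Delta/4$, then $\nu(M)-\hat\mu_k\ge\Delta/2$, and Pinsker's inequality would give $s\,\kl^+(\hat\mu_k,\nu(M))\ge n\Delta^2/2\ge f_n$. Therefore $\bar Y^{b,k}_s>\mu_k+\Delta/4$ for some $b\le n$, $k>M$ and $s\ge n$. This has probability at most $nK\sum_{s\ge n}e^{-s\Delta^2/8}$, which is negligible.

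Now let $n\ge n_0$, and suppose that neither $W_n$ nor any $E_l$ with $l>n$ occurs. By Lemma~\ref{lem:safe}, $U_n$ or $G_n$ holds. In both cases $G_{n+1}$ holds, and by induction all epochs $l\ge n+2$ are regular. By Lemma~\ref{lem:wrong},
\[
\PP[\tau\ge n+2]\le\PP[W_n]+\sum_{l>n}\PP[E_l]=O(e^{-f_n}).
\]
We conclude using \eqref{eq:f}.
\end{proof}

\begin{lemma}\label{lem:explore}
For $k>M$, let $V_k(N)$ be the number of selections of arm $k$ in the epochs $n$ with $\tau<n\le N$. Then
\[
\EE[V_k(N)]\le\frac{f_N}{\kl(\mu_k,\mu_M)}+O(\sqrt{f_N}).
\]
\end{lemma}

\begin{proof}
The function $\kl^+(\cdot,y)$ is convex and nonincreasing, so it lies above its tangent at $\mu_k$. By compactness, there is $B>0$ such that
\begin{equation}\label{eq:tan}
\kl^+(p,y)\ge\kl(\mu_k,y)\big(1-B(p-\mu_k)^+\big)\quad\text{for }p\in[0,1],\ |y-\mu_M|\le\Delta/4 .
\end{equation}
Put $s_0=f_N/\kl(\mu_k,\mu_M)+1$ and
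\[
Q_b=\#\Big\{s>s_0:\bar Y^{b,k}_s-\mu_k>\frac{s-s_0}{Bs}\Big\}.
\]
After epoch $\tau$, the players keep correct cards issued in some epoch $b^*\le\tau$. Arm $k$ is selected only by the leader, and only when it is uncleared. Consider such a selection in an epoch $n\le N$, made when $N_k=s>s_0$. By accuracy, \eqref{eq:tan} and \eqref{eq:n3},
\[
s\big(1-B(\bar Y^{b^*,k}_s-\mu_k)^+\big)<\frac{f_n}{\kl(\mu_k,\nu(M))}\le s_0,
\]
so $s$ is counted in $Q_{b^*}$. Each selection increases $N_k$ by one, hence
\[
V_k(N)\le s_0+1+\sum_{b\ge1}\ind_{I_b}Q_b .
\]
Lemma~\ref{lem:conc}(b) gives $\EE[Q_b\mid\mathcal F_b]\le2+B^2+B\sqrt{s_0}$ on $I_b$. Since $I_b$ implies $\tau\ge b$, we have $\sum_b\PP[I_b]\le\EE[\tau]<\infty$. The lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:up}.}
Let $N$ be the epoch containing round $T$. As $T>LN(N-1)/2$ and $L\ge4$, we have $N^2\le T$. Hence $f_N\le(2+\sqrt{\log T})^2$.

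The first $\tau$ epochs have at most $L\tau^2$ rounds. By Lemma~\ref{lem:tau}, they contribute a finite expected regret and a finite expected number of collisions. In a regular epoch, the players occupy exactly the arms $1,\dots,M$, except in two kinds of rounds. Exploring $k>M$ costs $\mu_M-\mu_k$ and causes no collision. A round of a call leaves arm $M$ empty and puts two players on arm 1, which costs $\mu_1+\mu_M$.

By Lemma~\ref{lem:explore}, exploration costs at most $C_M(\mu)f_N+O(\sqrt{f_N})$ in expectation. There are no calls if $M$ is known or if $M=1$. This proves (i), and (ii) for $M=1$.

Otherwise, calls occur in a regular epoch $n$ only if $f_n>f_{n-1}$. By \eqref{eq:x}, they then take at most $M\big(\frac{f_n-f_{n-1}}{2h(\mu_1)}+4\big)$ rounds. Since $\sqrt{f_n}$ is a nondecreasing sequence of integers, at most $\sqrt{f_N}$ epochs $n\le N$ are concerned. So calls cost at most
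\[
(\mu_1+\mu_M)\,M\Big(\frac{f_N}{2h(\mu_1)}+4\sqrt{f_N}\Big)=D_M(\mu)f_N+O(\sqrt{f_N}),
\]
which proves (ii). \hfill$\Box$

\subsection{Proof of Theorem \ref{th:low}}

Fix a uniformly good policy $\pi$ that does not depend on $M$. The term $C_M$ comes from changing the mean of an arm. The term $D_M$ comes from removing players. Every comparison below is made at a fixed horizon $T$, so the policy may depend on $T$. Define
\[
J_k=\sum_{t\le T}\ind\{u_k(t)=1\},\qquad Z=\sum_{t\le T}\sum_{k\le K}h(\mu_k)\ind\{u_k(t)\ge2\}.
\]

\begin{lemma}\label{lem:dec}
$\displaystyle R^\pi_M(T)\ge\sum_{k>M}(\mu_M-\mu_k)\EE[J_k]+\frac{\mu_1+\mu_M}{h(\mu_1)}\,\EE[Z]$.
\end{lemma}

\begin{proof}
Since $\sum_ku_k(t)=M$,
\[
g(t)=\sum_{k\le K}\Big((\mu_k-\mu_M)^++\mu_Mu_k(t)-\mu_k\ind\{u_k(t)=1\}\Big).
\]
The $k$-th term is nonnegative if $u_k(t)=0$, equals $(\mu_M-\mu_k)^+$ if $u_k(t)=1$, and is at least $\mu_k+\mu_M$ if $u_k(t)\ge2$. Both $x/h(x)$ and $1/h(x)$ are decreasing on $(0,1)$, so $\mu_k+\mu_M\ge h(\mu_k)(\mu_1+\mu_M)/h(\mu_1)$.
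\end{proof}

The next lemma is the classical argument of \cite{lr,avw}, applied to selections without collision.

\begin{lemma}\label{lem:LR}
For $k>M$, $\ \liminf_{T\to\infty}\EE[J_k]/\log T\ge1/\kl(\mu_k,\mu_M)$.
\end{lemma}

\begin{proof}
Let $\PP'$ be the law obtained when $\mu_k$ is replaced by $\lambda\in(\mu_M,\mu_{M-1})$. By the chain rule, the KL divergence between the laws of all seeds, selections and received rewards up to round $T$, under $\PP$ and $\PP'$, is $\EE[J_k]\kl(\mu_k,\lambda)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} gives
\[
\PP[J_k\ge T/2]+\PP'[J_k<T/2]\ge\tfrac12\exp\big(-\EE[J_k]\kl(\mu_k,\lambda)\big).
\]
In their respective models, the two events force a regret of at least $(\mu_M-\mu_k)T/2$ and $(\lambda-\mu_M)T/2$. The left-hand side is therefore $o(T^{\alpha-1})$ for every $\alpha>0$. Take logarithms, and let $\alpha\downarrow0$ and $\lambda\downarrow\mu_M$.
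\end{proof}

Assume from now on that $M\ge2$, and let $\mathcal P$ be the set of players. A nonempty set $S\subseteq\mathcal P$ is \emph{settled} if, in more than $2T/3$ of the first $T$ rounds, the set of arms selected by its members is exactly $\{1,\dots,|S|\}$. For $S\ne\mathcal P$, let $\mathcal H_S$ be the set of collisions up to round $T$ that involve exactly one member of $S$, and put
\[
Z_S=\sum_{(t,k)\in\mathcal H_S}h(\mu_k).
\]
These collisions are the only evidence available to $S$ that other players exist.

\begin{lemma}\label{lem:remove}
For every nonempty $S\subsetneq\mathcal P$ and every $z\ge0$,
\[
\PP[S\text{ is not settled},\ Z_S\le z]\le\frac{3e^z}{\Delta T}\,R^\pi_{|S|}(T).
\]
\end{lemma}

\begin{proof}
Alongside the full system, run a reduced system that contains only the players of $S$, with the same seeds and the same variables $X_k(t)$. Since $\pi$ does not depend on $M$, the reduced system has regret $R^\pi_{|S|}(T)$.

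Let $\Omega_S$ be the event that $X_k(t)=0$ for all $(t,k)\in\mathcal H_S$. On $\Omega_S$, the members of $S$ make the same selections and receive the same rewards in both systems up to round $T$. To see this, suppose it holds before round $t$. Their selections in round $t$ then agree. A member who is alone in the full system is alone in the reduced one. A member who shares her arm with another member receives 0 in both. Any other member is in a collision $(t,k)\in\mathcal H_S$; she receives 0 in the full system and $X_k(t)=0$ in the reduced one.

Let $\mathcal G$ be generated by all the seeds and by the selections and received rewards of the full system up to round $T$. For fixed seeds, a given feasible trajectory occurs if and only if the $X_k(t)$ take the prescribed values at the pairs $(t,k)$ where this trajectory has $u_k(t)=1$. No condition is placed on the other pairs. As $\mathcal H_S$ is $\mathcal G$-measurable and contains only collisions,
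\[
\PP[\Omega_S\mid\mathcal G]=\prod_{(t,k)\in\mathcal H_S}(1-\mu_k)=e^{-Z_S}.
\]
If $S$ is not settled and $\Omega_S$ holds, the reduced system loses at least $\Delta$ in each of at least $T/3$ rounds. Hence
\[
R^\pi_{|S|}(T)\ge\frac{\Delta T}3\,\EE\big[\ind\{S\text{ is not settled}\}\,e^{-Z_S}\big],
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:count}
If $\mathcal P$ is settled, there are nonempty proper subsets $(S_i)_{i\in\mathcal P}$ of $\mathcal P$, none of them settled, such that $\sum_{i\in\mathcal P}Z_{S_i}\le2Z$.
\end{lemma}

\begin{proof}
Call player $i$ \emph{low} if $\mathcal P\setminus\{i\}$ is settled. Any three subsets of $\{1,\dots,T\}$ with more than $2T/3$ elements intersect. If two players were low, there would thus be a round in which the players occupy exactly the arms $1,\dots,M$ and both of them are on arm $M$. This is impossible, so at most one player is low. Likewise, if $i$ is low then $\{i\}$ is not settled, since otherwise $i$ would select both arm $M$ and arm 1 in some round.

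Take $S_i=\{i\}$ if $i$ is low, and $S_i=\mathcal P\setminus\{i\}$ otherwise. None of these sets is settled. A collision in $\mathcal H_{S_i}$ always involves $i$, and if $i$ is not low it involves exactly two players. So a collision of two players belongs to at most two of the sets $\mathcal H_{S_i}$, and a larger collision belongs to at most one.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:low}.}
For $M=1$, Lemmas~\ref{lem:dec} and~\ref{lem:LR} suffice. Let $M\ge2$ and $\epsilon\in(0,1)$. By Markov's inequality, $\mathcal P$ fails to be settled with probability at most $3R^\pi_M(T)/(\Delta T)$, which tends to 0. Apply Lemma~\ref{lem:remove} with $z=(1-\epsilon)\log T$, and take a union bound over $S$. Since $R^\pi_{|S|}(T)=o(T^\epsilon)$, with probability tending to 1 every nonempty proper subset $S$ that is not settled has $Z_S>(1-\epsilon)\log T$. By Lemma~\ref{lem:count}, $2Z\ge M(1-\epsilon)\log T$ with probability tending to 1. As $Z\ge0$ and $\epsilon$ is arbitrary,
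\[
\liminf_{T\to\infty}\frac{\EE[Z]}{\log T}\ge\frac M2 .
\]
Inserting this and Lemma~\ref{lem:LR} into Lemma~\ref{lem:dec} completes the proof. \hfill$\Box$

\appendix

\section{Concentration bounds}

We use two bounds from \cite[Theorem 1]{hoef}: $\PP[\bar Y_s\le p]\le e^{-s\,\kl(p,q)}$ for $0\le p\le q$, and $\PP[\bar Y_s-q\ge\delta]\le e^{-2s\delta^2}$ for $\delta\ge0$. Since $\kl(\cdot,q)$ is continuous and decreasing on $[0,q]$, the first gives $\PP[s\,\kl^+(\bar Y_s,q)\ge z]\le e^{-z}$ for all $z>0$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:conc}.}
(a) For $0\le p\le\theta<q$,
\[
\kl(p,q)-\kl(p,\theta)-\kl(\theta,q)=(\theta-p)\log\frac{q(1-\theta)}{\theta(1-q)}\ge0 .
\]
So $s\,\kl^+(\bar Y_s,\theta)\ge f$ implies $s\,\kl^+(\bar Y_s,q)\ge f+s\,\kl(\theta,q)$. By a union bound, the probability in (a) is at most $\sum_{s\ge1}e^{-f-s\,\kl(\theta,q)}\le e^{-f}/\kl(\theta,q)$.

(b) Write $v=s-s_0>0$. Since $s\le2\max(s_0,v)$, the term of index $s$ is at most
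\[
\exp\Big(-\frac{2v^2}{B^2s}\Big)\le e^{-v^2/(B^2s_0)}+e^{-v/B^2}.
\]
Both functions of $v$ are decreasing and bounded by 1. Comparing with integrals, their sums are at most $1+B\sqrt{\pi s_0}/2$ and $1+B^2$, which gives (b). \hfill$\Box$

\end{document}
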